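\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\CCX}{\ensuremath{\mathrm{CC}(\mathcal{X})}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gnd}{\operatorname{gnd}}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\norm}{\operatorname{norm}}
\newcommand{\mgu}{\operatorname{mgu}}
\newcommand{\ang}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\begin{document}
\title{The Number of Classes in\\ Non-Ground Congruence Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The calculus \CCX{} of Leidinger and Weidenbach computes the congruence that
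non-ground equations induce on a finite set $\M$ of ground terms, without
grounding them. Ground congruence closure returns at most $|\M|$ classes.
We ask how many classes \CCX{} returns when the equations are fixed and $\M$
consists of all ground terms of size at most $n$.

The number can be doubly exponential in $n$, that is, exponential in a power
of $|\M|$, for every strategy and even with an exact subsumption test. If the
signature has an uninterpreted unary and an uninterpreted binary symbol, this
happens for every regular set of equations that is not balanced, and also for
the usual axioms of rings and lattices. We prove an upper bound of $2^{|\M|}$
for all equations. Over the same signatures we obtain a dichotomy for shallow
regular equations: the number of classes is $2^{O(n\log n)}$ if the equations
are balanced and $2^{2^{\Theta(n)}}$ otherwise.
\end{abstract}

\section{Introduction}\label{sec:intro}

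Congruence closure (CC)~\cite{DST,NO} works on ground equations. To apply it to
a set $E$ of equations with variables, one fixes a finite set $\M$ of ground
terms and instantiates $E$ within $\M$. The calculus \CCX{} of Leidinger and
Weidenbach~\cite{LW} skips the instantiation. It builds classes of non-ground
terms, constrained to have their instances in $\M$, and it discards a class
when another class subsumes it. In their experiments $\M$ is the set of ground
terms of size at most $n$, and \CCX{} usually returns far fewer classes than
CC. They also give a small example where it returns three classes and CC
returns two.

How large can this excess be, and which equations cause it? For fixed $E$,
grounding followed by CC takes time polynomial in $|\M|=2^{O(n)}$. We show that
\CCX{} can be a full exponential worse, and that the cause is the duplication
of variables.

To see the mechanism, take the equation $x\approx f(x,x)$, further symbols
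$p,h,c$, and $n=6$. The calculus can derive the classes
\[
 A_1=\{p(x,y),\ p(f(x,x),y)\},\qquad A_2=\{p(x,y),\ p(x,f(y,y))\},
\]
each under the constraint that all its terms lie in $\M$. Merging them gives a
class with three terms and both constraints. Neither parent subsumes the new
class, because each lacks one of its terms. The new class subsumes neither
parent, because its constraint is stronger. For instance, $x\mapsto c$,
$y\mapsto h(c)$ is allowed in $A_1$, but it gives the second term of $A_2$ size
$7$. So a ground merge replaces two classes by one, while this merge turns two
classes into three. With linearly many variables there are exponentially many
terms whose constraints are independent of each other, and the calculus keeps
a separate class for a constant fraction of all sets of such terms.

Deriving these classes is easy. The difficulty is to show that no run can avoid
them. A run may delete a class in favour of another one that has the same
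ground instances for unrelated syntactic reasons, and later inferences from the
deleted class are then lost. Our main tool, Lemma~\ref{lem:uniform}, shows that
for the terms we use, containing the ground instances forces a single syntactic
match. It makes no assumption on confluence or decidability of $E$.

An equation is \emph{regular} if both sides have the same variables, and
\emph{balanced} if each variable occurs equally often on both sides. We prove
the following for fixed $E$ and growing size bound $n$. The lower bounds assume
a unary and a binary symbol that do not occur in $E$.
\begin{itemize}
\item Every final state has $2^{2^{\Omega(n)}}$ classes if $E$ is regular and
not balanced. The same holds for any $E$ containing a regular equation that has
more variable occurrences on one side and no proper generalization following
from $E$ (Theorem~\ref{thm:lower}). Distributivity in rings and idempotence in
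lattices are such equations.
\item For every $E$, a final state has at most $2^{|\M|}$ classes. If $E$ is
balanced and either shallow or size-preserving, it has $2^{O(n\log n)}$ classes
(Theorem~\ref{thm:upper}).
\end{itemize}
For example, associativity and commutativity give $2^{\Theta(n)}$ classes, and
adding idempotence gives $2^{2^{\Theta(n)}}$.

\paragraph{Related Work:}
Soundness, completeness and termination of \CCX{} are treated in~\cite{LW}; for
its intended application see also~\cite{Lei}. The termination proof counts the
possible meanings of a class. A meaning is a set of subsets of $\M$, so this
count is $2^{2^{|\M|}}$, although the figure given there is $2^{|\M|}$. Our
upper bound establishes the smaller figure for final states. We know of no
earlier asymptotic lower bound for \CCX{}. Hurd's earlier classes with
variables~\cite{Hurd} carry no size constraints, and these constraints are the
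source of the effect studied here.

Rosin, Ullrich and Hack~\cite{RUH} count the $2^k-1$ classes of an e-graph for
a sum of $k$ variables saturated under associativity and commutativity. Those
are distinct classes of the congruence, whereas the classes counted here far
outnumber the terms being classified. For constrained Horn clauses, Weiser,
Esen and R\"ummer~\cite{WER} compare subsumption by one clause with a stronger
disjunctive notion. We borrow two ideas. Lemma~\ref{lem:abs} is the variable
abstraction used for combining equational theories~\cite{BS}. The pattern behind
our counting, in which the $i$-th term fits the $j$-th substitution exactly
when $i\neq j$, is the contranominal scale of formal concept
analysis~\cite{GW}.

Section~\ref{sec:prelim} recalls the calculus. Section~\ref{sec:sat} isolates
the properties of final states that we use. Section~\ref{sec:lower} presents
the doubly exponential lower bound, and Section~\ref{sec:upper} the upper
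bounds and the dichotomy. Section~\ref{sec:disc} discusses the scope of the
results. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We use standard notation for terms and substitutions~\cite{BN}. We fix a finite
signature $\Sigma$ with a constant $c$, and a finite set $E$ of equations. The
set $\M$ consists of all ground terms with at most $n$ symbols. Asymptotic
statements refer to $n\to\infty$, with constants depending on $\Sigma$ and $E$.
We say that $\Sigma$ has \emph{spare symbols} if it contains a unary symbol $h$
and a binary symbol $p$ that do not occur in $E$. Then $|\M|=2^{\Theta(n)}$.
The constant $c$ may occur in $E$.

We write $|t|$ for the number of symbols of $t$, $\#(x,t)$ for the number of
occurrences of $x$ in $t$, and $\#(t)=\sum_x\#(x,t)$. If $E\models s\approx t$,
with variables read universally, we write $s=_Et$ and call $s\approx t$ a
\emph{consequence}. The set $E$ is \emph{consistent} if $x\neq_Ey$ for distinct
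variables. Then no variable is $E$-equal to a term that does not contain it.

An equation $l\approx r$ is \emph{regular} if $\vars(l)=\vars(r)$,
\emph{balanced} if $\#(x,l)=\#(x,r)$ for all $x$, and \emph{size-preserving} if
it is balanced and $|l|=|r|$. It is \emph{linear} if no variable occurs twice
on one side. As in~\cite{LW}, it is \emph{shallow} if all arguments of function
symbols are variables. A set has one of these properties if all its equations
do. The first three pass from $E$ to its consequences. In particular, regular
sets are consistent.

An equation $l'\approx r'$ \emph{generalizes} $l\approx r$ if $l'\psi=l$ and
$r'\psi=r$ for some $\psi$. A consequence is \emph{most general} if every
consequence that generalizes it is a renaming of it. Most general unifiers are
idempotent and introduce no new variables.

A \emph{class} $A=\{\Gamma\parallel s_1,\dots,s_q\}$ consists of terms $s_i$
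and a conjunction $\Gamma$ of atoms $u\in\M$. We use one constraint per class,
a presentation pointed out in~\cite{LW}. A variable is \emph{separating} if it
occurs in every $s_i$, and \emph{free} if it occurs in some but not all of
them. A \emph{solution} of $A$ is a ground substitution $\varphi$ for all its
variables that makes $\Gamma$ true. It determines the ground class
\[
 A[\varphi]=\{s\varphi'\mid s\in A,\ \varphi'\text{ a solution that agrees
 with $\varphi$ on the separating variables}\},
\]
and $\gnd(A)$ is the set of these ground classes. A class $B$ \emph{subsumes}
$A$ if every member of $\gnd(A)$ is contained in a member of $\gnd(B)$. The
union of two classes conjoins their constraints. The normal class is
$\norm(A)=A\cup A\nu$, where $\nu$ renames the free variables to fresh copies.

The initial state of \CCX{} contains $\{l\in\M\wedge r\in\M\parallel l,r\}$ for
each $l\approx r\in E$, and the \emph{single term class}
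$\{f(\bar x)\in\M\parallel f(\bar x)\}$, with distinct variables $\bar x$, for
each $f\in\Sigma$. There are three rules. Their premises are classes of the
current state, not necessarily different, and are renamed apart.

\smallskip\noindent\textbf{Merge}\quad
From $s\in A$, $t\in B$ and $\mu=\mgu(s,t)$ conclude
$(\norm(A)\cup\norm(B))\mu$.

\smallskip\noindent\textbf{Deduction}\quad
From $f(\bar s)\in A$, $f(\bar t)\in B$ and terms $s_i',t_i'\in\norm(D_i)$ for
each argument $i$, conclude $\{\Gamma'\parallel f(\bar s'),f(\bar t')\}\mu$.
Here $\mu$ is a simultaneous mgu of $f(\bar s')$ with $f(\bar s)$ and of
$f(\bar t')$ with $f(\bar t)$, and $\Gamma'$ conjoins the constraints of $A$,
$B$ and all $\norm(D_i)$.

\smallskip\noindent\textbf{Subsumption}\quad
Delete a class that is subsumed by another class of the state.

\smallskip\noindent
Merge and Deduction add their conclusion unless a class of the state subsumes
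it. As in the completeness proof and the implementation of~\cite{LW}, the
single term classes stay available as the premises $A,B$ of Deduction
throughout a run. A state reached by a run is \emph{final} if no rule applies.

\section{Saturated States}\label{sec:sat}

Our lower bounds use only three properties of a final state, so they do not
depend on the order of inferences.

\begin{definition}[Saturated Set]
A finite set $\Pi$ of classes is \emph{saturated} if
\begin{itemize}
\item[(S1)] any two terms of a class of $\Pi$ are $E$-equal,
\item[(S2)] $s\varphi\in\M$ for every term $s$ and solution $\varphi$ of a
class of $\Pi$, and
\item[(S3)] every initial class, and every conclusion of Merge or Deduction
from $\Pi$, is subsumed by a class of $\Pi$.
\end{itemize}
\end{definition}

\begin{lemma}[Final States are Saturated]\label{lem:final}
In a class satisfying (S1), renaming the free variables of a term to fresh ones
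gives an $E$-equal term. Every class of a run satisfies (S1) and (S2), and
every final state is saturated. This remains true if the run uses only a
sufficient test for subsumption, such as subsumption by matching, and if it
uses the Condensation rule of~\cite{LW}.
\end{lemma}

Constraints only bound sizes. This has two consequences.
\begin{itemize}
\item[(M)] If $\varphi$ is a solution of $A$ and $\varphi'$ is ground with
$|y\varphi'|\le|y\varphi|$ for all variables $y$ of $A$, then $\varphi'$ is a
solution of $A$.
\item[(N)] Let the solutions $\varphi,\varphi'$ of $A$ agree on the separating
variables. Use $\varphi$ for the variables in the terms of $A$, use
$y\varphi'$ for each copy $y\nu$, and use $c$ for all other variables. By (M),
this is a solution of $\norm(A)$.
\end{itemize}

For a spare symbol $q\in\{h,p\}$, let $\pi_q(t)$ result from $t$ by replacing
each maximal subterm $q(\bar s)$ by a reserved \emph{abstraction variable}. Two
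such subterms get the same variable exactly if their corresponding arguments
are $E$-equal.

\begin{lemma}[Abstraction]\label{lem:abs}
Let $E$ be consistent and $q$ a spare symbol. If $s=_Et$, then
$\pi_q(s)=_E\pi_q(t)$. If $q(\bar s)=_Eq(\bar t)$, then $s_i=_Et_i$ for all
$i$. No term $q(\bar s)$ is $E$-equal to a $q$-free term.
\end{lemma}

A class can contain the instances of a set of terms in two senses. The weaker
one is preserved by subsumption. The stronger one is what an inference needs.

\begin{definition}[Covering and Realizing]
Let $\T$ be a finite set of terms over variables $Y$, and let $Z$ be a set of
ground substitutions for $Y$. A class $B$ \emph{covers} $\T$ on $Z$ if for each
$\sigma\in Z$ the set $\T\sigma$ is contained in a member of $\gnd(B)$. It
\emph{realizes} $\T$ on $Z$ if there is one substitution $\theta$, into terms
over $Y$, such that $\T\subseteq\{t\theta\mid t\in B\}$ and $\theta\sigma$ is a
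solution of $B$ for every $\sigma\in Z$. A set of classes covers $\T$ on $Z$ if
one of its classes does.
\end{definition}

\begin{lemma}[Lifting]\label{lem:lift}
Let $\Pi$ be saturated.
\begin{enumerate}
\item Let $u\approx v$ be an instance of an equation in $E$, or let $u=v$ be a
non-variable term. If $u\sigma,v\sigma\in\M$ for all $\sigma\in Z$, then $\Pi$
covers $\{u,v\}$ on $Z$.
\item If classes of $\Pi$ realize $\T$ and $\T'$ on $Z$ and
$\T\cap\T'\ne\emptyset$, then $\Pi$ covers $\T\cup\T'$ on $Z$.
\item For each $i$, let $D_i\in\Pi$ be such that $D_i$ or $\norm(D_i)$ realizes
$\{u_i,v_i\}$ on $Z$. If $f(\bar u)\sigma,f(\bar v)\sigma\in\M$ for all
$\sigma\in Z$, then $\Pi$ covers $\{f(\bar u),f(\bar v)\}$ on $Z$.
\end{enumerate}
\end{lemma}

These tools already give a singly exponential bound.

\begin{lemma}[Exponential Lower Bound]\label{lem:exp}
Let $\Sigma$ have spare symbols. If $E$ is consistent and contains an equation
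with different sides, then every saturated set has $\Omega(2^{n/2})$ classes.
\end{lemma}

\section{A Doubly Exponential Lower Bound}\label{sec:lower}

In this section $\Sigma$ has spare symbols $h$ and $p$.

\begin{definition}[Duplicating Equation]
A \emph{duplicating equation} is an $h$-free, regular, most general consequence
$l\approx r$ of $E$ with $\#(l)<\#(r)$.
\end{definition}

If there is a duplicating equation, then $E$ is consistent, because
$x\approx y$ generalizes every equation and is not regular.

\begin{example}\label{ex:dup}
The proper generalizations of $x\approx f(x,x)$ are $z\approx y$,
$z\approx f(y,y)$, $z\approx f(y,y')$, $y\approx f(y,y')$ and
$y'\approx f(y,y')$. Each of them implies that $f$ is a projection. So an
idempotence axiom is duplicating unless $E$ makes $f$ a projection. This applies
to lattices and Boolean algebras with idempotence among their axioms.

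In $x\cdot(y+z)\approx x\cdot y+x\cdot z$, the left side is linear and no
compound term occurs on both sides. So every proper generalization has a
variable that occurs on one side only. Setting all other variables to $1$
refutes it in $\mathbb N$ and in $\mathbb Z$. Hence distributivity is
duplicating for semirings and for rings.
\end{example}

Fix a duplicating equation $l\approx r$ with variables $x_1,\dots,x_m$, and put
\begin{gather*}
 \lambda=\#(l),\qquad \rho=\#(r),\qquad K=\max(2m+2,|l|),\\
 \gamma=4+|l|+|r|+\lambda K+\rho(K+\rho),\qquad \gamma_0=1+|r|+\rho K .
\end{gather*}
For a term $s$ over $x_1,\dots,x_m$ we write
$s\ang{\bar w}=s\{x_j\mapsto h(w_j)\mid 1\le j\le m\}$. The extra $h$ is needed
because a state need not have a class with a variable as a term. If all $w_j$
have size $b$, then $|l\ang{\bar w}|=|l|+\lambda b$ and
$|r\ang{\bar w}|=|r|+\rho b$.

\begin{definition}[Frames and Budgets]
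A \emph{frame} $F$ is a term built from $h$, $p$ and holes $\square_i$, where
each hole occurs at most once. For sets of holes $S\subseteq U$, the term
$F^U_S$ is obtained by filling hole $i$ with
\[
 r\ang{\bar x_i}\ \text{ if } i\in S,\qquad
 l\ang{\bar x_i}\ \text{ if } i\in U\setminus S,\qquad
 z_i\ \text{ if } i\notin U,
\]
where $\bar x_i=(x_{i1},\dots,x_{im})$ and all these variables are distinct.
A \emph{family} $\I$ is a set of sets of holes. We define
$F[\I]=\{F^U_S\mid S\in\I\cup\{\emptyset\}\}$ with $U=\bigcup\I$.

A \emph{budget} $b$ assigns an integer $b_i\ge K$ to each hole. The set $Z(b)$
consists of the ground substitutions $\sigma$ with $|x_{ij}\sigma|\le b_i$ and
$|z_i\sigma|\le|l|+\lambda b_i$ for all $i,j$. Such a $\sigma$ is \emph{tight}
if equality holds throughout.
\end{definition}

The next lemma turns covering into realizing. The same $\theta$ also works for
budgets at which the class covers a different family. This will let us tell
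classes apart.

\begin{lemma}[Uniformity]\label{lem:uniform}
Let $B$ satisfy (S1) and cover $F[\I]$ on $Z(b)$. Then there is a substitution
$\theta$ with $F[\I]\subseteq\{t\theta\mid t\in B\}$ and the following
property. Whenever $B$ covers $F[\J]$ on $Z(b')$ and $\bigcup\J=\bigcup\I$,
the substitution $\theta\sigma$ is a solution of $B$ for all $\sigma\in Z(b')$.
\end{lemma}

We use a frame with $2d+1$ holes, one of which serves as padding. A term puts
$r$ into half of the other holes, and a budget makes half of them large. The
size bound is exceeded exactly when the two halves coincide. Let $Z^*$ be the
set of ground substitutions $\sigma$ with $|x_j\sigma|\le K+\gamma$ for
$1\le j\le m$.

\begin{lemma}[Counting]\label{lem:count}
Let $d=\lfloor(n-\gamma_0)/\gamma\rfloor\ge2$. If a saturated set $\Pi$ covers
$\{l\ang{\bar x},r\ang{\bar x}\}$ on $Z^*$, then
$|\Pi|\ge2^{\binom{2d}{d}-3}$.
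\end{lemma}

For large $n$ the hypothesis holds if $l\approx r$ belongs to $E$. For regular
$E$ we may also use derived equations. This matters because an unbalanced
equation need not be most general, and because its sides may have equally many
variable occurrences, as in $f(x,x,y)\approx f(y,y,x)$.

\begin{lemma}[Existence of Duplicating Equations]\label{lem:exist}
If $E$ is regular and not balanced, then it has a duplicating equation.
\end{lemma}

\begin{lemma}[Derived Equations]\label{lem:derived}
Let $E$ be regular and $l\approx r$ duplicating. For all sufficiently large
$n$, every saturated set covers $\{l\ang{\bar x},r\ang{\bar x}\}$ on $Z^*$.
\end{lemma}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\Sigma$ have spare symbols, and assume that
\begin{itemize}
\item[(a)] $E$ is regular and not balanced, or
\item[(b)] some equation of $E$, read in one of its two directions, is
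duplicating.
\end{itemize}
Then there is an $\varepsilon>0$ such that, for all sufficiently large $n$,
every saturated set has at least $2^{2^{\varepsilon n}}$ classes. In particular,
this holds for the final state of every run of \CCX.
\end{theorem}

\section{Upper Bounds and a Dichotomy}\label{sec:upper}

We now consider final states of the calculus of Section~\ref{sec:prelim}, with
exact subsumption. The upper bounds do not need spare symbols. The \emph{trace}
of a term $s$ in a class $A$ is the set
$\{s\varphi\mid\varphi\text{ a solution of }A\}\subseteq\M$.

\begin{lemma}[Traces]\label{lem:trace}
Terms in different classes of a final state have different traces.
\end{lemma}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $\Pi$ be a final state.
\begin{enumerate}
\item For every $E$, we have $|\Pi|\le2^{|\M|}$.
\item If $E$ is size-preserving, or shallow and balanced, then
$|\Pi|=2^{O(n\log n)}$.
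\item If $E$ is size-preserving and linear, then $|\Pi|=2^{O(n)}$.
\end{enumerate}
\end{theorem}

So Theorem~\ref{thm:lower} is optimal up to the value of $\varepsilon$. For two
syntactic classes of regular equations, counting variable occurrences decides
whether the blow-up takes place.

\begin{corollary}[Dichotomy]\label{cor:dich}
Let $\Sigma$ have spare symbols, and let $E$ be regular and contain an equation
with different sides. Assume that $E$ is shallow, or that the two sides of each
equation have equally many occurrences of function symbols, constants included.
If $E$ is balanced, every final state has between $2^{\Omega(n)}$ and
$2^{O(n\log n)}$ classes. Otherwise every final state has $2^{2^{\Theta(n)}}$
classes.
\end{corollary}

\section{Discussion and Conclusion}\label{sec:disc}

In the presence of two uninterpreted symbols, one shallow equation such as
$x\approx f(x,x)$ or $g(x)\approx f(x,x)$ forces \CCX{} to return at least
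$2^{|\M|^\delta}$ classes, for some $\delta>0$ and all large $n$. On the same
input, grounding followed by CC takes time polynomial in $|\M|$. No selection
heuristic and no better test for the subsumption relation can close this gap.

The gap comes from the redundancy criterion. Choosing one class for each pair
of equal ground terms leaves at most $|\M|^2$ classes that answer all membership
queries in the same way. The others survive because no single class subsumes
them. Discarding a conclusion when each of its ground equalities is already
present in some class would limit a run to $|\M|^2$ additions. Cheap
approximations of this test therefore seem worth implementing.

Our bounds are asymptotic and the constants are not optimized. For idempotence
we have $\gamma=24$, so the results say nothing about the small size bounds in
the experiments of~\cite{LW}. We have not classified all sets of equations.
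Balanced sets that are neither shallow nor size-preserving remain open, as do
non-regular sets outside case (b) of Theorem~\ref{thm:lower}. We have also not
proved lower bounds for signatures without spare symbols.

\section*{Appendix}
\subsection*{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:final}]
Let a class satisfy (S1), let $s$ be $E$-equal to its terms, and let $y$ be
free. Some term $t$ of the class does not contain $y$, so $s=_Et$ gives
$s\{y\mapsto y'\}=_Et$. Renaming one variable at a time proves the first claim.
In particular, (S1) passes from $A$ to $\norm(A)$.

Initial classes satisfy (S1). Merge preserves it by instantiation and
transitivity, and Deduction by congruence and instantiation. For (S2), the
constraint of a class contains $s\in\M$ for each of its terms $s$. This is clear
initially and for Merge. Deduction inherits the two atoms from $A$ and $B$,
since $f(\bar s')\mu=f(\bar s)\mu$ and $f(\bar t')\mu=f(\bar t)\mu$.
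Condensation drops a term and instantiates the class, which preserves (S1) and
(S2).

In each variant, a class is removed or replaced only in favour of a class that
subsumes it, and subsumption is transitive. So the initial classes remain
subsumed. In a final state all conclusions are subsumed, since otherwise a rule
would apply.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abs}]
Consider one rewrite step from $s$ to $t$ with an equation of $E$. If it takes
place strictly below a symbol $q$, then $\pi_q(s)=\pi_q(t)$. Otherwise, since
the equation is $q$-free, it rewrites $\pi_q(s)$ to $\pi_q(t)$ at the same
position, with $\pi_q$ applied to the matching substitution. This proves the
first claim. The other two follow, because an abstraction variable is not
$E$-equal to a term that does not contain it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Realizing implies covering, and covering passes to a subsuming class. By (S3)
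it suffices to find an initial class or a conclusion that realizes the set in
question. If $D$ realizes a set by $\theta$, then so does $\norm(D)$: map each
copy $y\nu$ to $y\theta$.

In (1), the class of the equation or a single term class realizes $\{u,v\}$.

In (2), rename the two classes apart and join the substitutions for their
normal classes into one substitution $\theta$. There are terms $s,t$ of the two
classes with $s\theta=t\theta\in\T\cap\T'$. So $\mu=\mgu(s,t)$ exists and
$\mu\theta=\theta$. The conclusion of Merge realizes $\T\cup\T'$ by $\theta$.

In (3), join the substitutions for the classes $\norm(D_i)$ into $\theta$, and
choose $s_i',t_i'$ with $s_i'\theta=u_i$ and $t_i'\theta=v_i$. Apply Deduction
with two copies of the single term class of $f$. Up to renaming, the conclusion
has the terms $f(\bar s')$ and $f(\bar t')$. Its constraint says that these two
terms lie in $\M$ and that the constraints of the $\norm(D_i)$ hold. So it
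realizes $\{f(\bar u),f(\bar v)\}$ by $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
In an equation of $E$ with different sides, replace the variables by
$h(c),h^2(c),\dots$. This gives a ground instance $u\approx v$ with $u\ne v$.
Let $k=\lfloor(n-\max(|u|,|v|))/2\rfloor$. For words $\omega$ over $\{1,2\}$
define contexts by $G_\epsilon=\square$, $G_{1\omega}=p(G_\omega,c)$ and
$G_{2\omega}=p(c,G_\omega)$. By (N), if $B$ covers a pair of ground terms, then
$\norm(B)$ realizes it. So Lemma~\ref{lem:lift}(1,3) and induction give, for each
$\omega$ of length $k$, a class $B_\omega$ that covers
$\{G_\omega[u],G_\omega[v]\}$.

Let one substitution map $t_\omega,t'_\omega\in\norm(B_\omega)$ to these two
terms, and walk down $\omega$. At a proper prefix of $\omega$, the two subterms
are $E$-equal, and each is a variable or has top symbol $p$. They are not the
same variable, since their instances differ. By Lemma~\ref{lem:abs}, both have
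top symbol $p$ and their arguments are $E$-equal. So $t_\omega$ has $p$ at every
proper prefix of $\omega$.

Let $\omega$ and $\omega'$ first differ in letter $j<k$. At position
$\omega_1\cdots\omega_j$, the term $t_\omega$ has $p$, while $t_{\omega'}$ has a
variable or $c$. Both have $p$ everywhere above this position. By
Lemma~\ref{lem:abs} they are not $E$-equal, so $B_\omega\ne B_{\omega'}$. This
gives $2^{k-1}$ classes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Put $U=\bigcup\I$ and $F_S=F^U_S$. Call the holes in $U$ \emph{closed} and the
others \emph{open}. A \emph{value} is a term $p(h^a(c),h^{a'}(c))$ with
$a,a'\ge0$. There are at least $2m$ values of each size $\ge K$. By
Lemma~\ref{lem:abs}, different values are not $E$-equal.

Consider any $\J,b'$ such that $\bigcup\J=U$ and $B$ covers $F[\J]$ on $Z(b')$.
Let $\sigma\in Z(b')$ be tight and map all variables to values, with
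$x_{i1}\sigma,\dots,x_{im}\sigma$ distinct for each $i$. Choose a solution
$\varphi$ with $F[\J]\sigma\subseteq B[\varphi]$. For each
$S\in\J\cup\{\emptyset\}$, choose a term of $B$ that contributes $F_S\sigma$ to
$B[\varphi]$. Rename its free variables to fresh ones, used nowhere else, and
call the result $t_S$. We can extend $\varphi$ to the fresh variables so that
$t_S\varphi=F_S\sigma$ for all $S$. We call these data a \emph{test} for
$(\J,b')$, and the terms $t_S$ its \emph{witnesses}.

The substitution $\sigma^0$ that maps all variables to $c$ lies in $Z(b)$. So
some $t^0\in B$ has the instance $F_\emptyset\sigma^0$. By
Lemma~\ref{lem:final}, the term $t^0$ and all witnesses of all tests are
$E$-equal.

\smallskip\noindent\textbf{1) The frame.}
Compare $t^0$ with a witness along $F$, starting at the root. At a position of
$F$ that is not a hole, each of the two subterms is a variable or starts with
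the symbol of $F$. They are $E$-equal, so by Lemma~\ref{lem:abs} either they are
the same variable, or both start with that symbol and have $E$-equal arguments.
At an open hole, the subterm of $t^0$ is a variable or $c$, and the subterm of
the witness is a variable or starts with $p$. So they are the same variable.

Call a position of $F$, other than a closed hole, a \emph{cut} if $t^0$ has a
variable there. We have shown that all witnesses agree with $t^0$ outside the
closed holes, and that each open hole is at or below a cut. No closed hole $i$
is below a cut. Indeed, take a test and a witness $t_S$ with $i\in S$. Then
$t_\emptyset\varphi$ and $t_S\varphi$ differ in hole $i$, where they have
$\lambda$ and $\rho$ maximal subterms starting with $h$, respectively.

\smallskip\noindent\textbf{2) The closed holes.}
First note:
\begin{equation}\label{eq:ess}
 \text{every term that is $E$-equal to $l$ contains all variables of $l$.}
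\end{equation}
Otherwise $l\{x\mapsto x'\}=_El=_Er$ for some variable $x$ of $l$ and a fresh
$x'$, and $l\approx r$ would not be most general.

Fix a test and a closed hole $i$, and put $w_j=x_{ij}\sigma$. Let $u$ and $v$ be
the subterms in hole $i$ of witnesses $t_S$ and $t_{S'}$ with $i\notin S$ and
$i\in S'$. Let $u^0$ be the subterm of $t^0$ there. By step~1, these three terms
are $E$-equal. Moreover $u\varphi=l\ang{\bar w}$ and $v\varphi=r\ang{\bar w}$.

The consequence $\pi_h(u)\approx\pi_h(v)$ generalizes $l\approx r$. To see this,
map an ordinary variable $y$ of it to $y\varphi$ with each maximal subterm
$h(w_j)$ replaced by $x_j$. Map the abstraction variable of $h(g)$ to the $x_j$
with $g\varphi=w_j$. This is well defined because the $w_j$ are pairwise not
$E$-equal. Hence $\pi_h(u)\approx\pi_h(v)$ is a renaming of $l\approx r$. So $u$
and $v$ arise from $l$ and $r$ by filling the positions of $x_j$ either with one
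variable or with terms $h(g)$ whose arguments $g$ are $E$-equal.

In the second case, the abstraction variable of $h(g)$ occurs in $\pi_h(u^0)$,
by~\eqref{eq:ess}. Since $u^0$ has the instance $l\ang{c,\dots,c}$, the term $g$
is $E$-equal to a variable or to $c$. As $g$ has a value as an instance, it is
a variable or starts with $p$. By Lemma~\ref{lem:abs} it is a variable, and
$E$-equal variables are identical. Therefore
\[
 u=l\{x_j\mapsto\tau_j\mid j\le m\},\qquad
 v=r\{x_j\mapsto\tau_j\mid j\le m\},\qquad \tau_j\varphi=h(w_j),
\]
where each $\tau_j$ is $y_j$ or $h(y_j)$ for a variable $y_j$. The $y_j$ are
distinct, since $y_j\varphi\in\{w_j,h(w_j)\}$. Changing $S$ and $S'$ one at a
time shows that all witnesses of the test use the same $\tau_j$.

For two tests, the terms $\pi_h(u)$ are $E$-equal renamings of $l$.
By~\eqref{eq:ess} they have the same variables. So the set
$\{\tau_1,\dots,\tau_m\}$ does not depend on the test, although its numbering
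may. We call its elements the \emph{slots} of hole $i$.

\smallskip\noindent\textbf{3) The variables.}
Every variable of a witness sits at a cut or in a slot. These variables are the
same for all tests, so none of them is fresh. Hence they are separating, and
the witnesses are terms of $B$.

Call the cuts and the closed holes \emph{sites}. Two different sites share no
variable. To see this, pick a hole $i$ at or below the first site. Take a test
for $(\I,b)$ in which the values of hole $i$ are used for no other hole. This is
possible because there are $2m$ values of each required size. Then $\varphi$
maps each variable of the first site to a term that contains a value of hole
$i$. It maps each variable of the second site to a term built with $h$ and $p$
from values of other holes. Since a value contains exactly one $p$, such a term
contains no value of hole $i$.

\smallskip\noindent\textbf{4) The substitution.}
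Fix one test for $(\I,b)$ and number the slots as in this test. Let $\theta$ map
the variable at a cut to the subterm of $F_\emptyset$ at that cut. For a closed
hole $i$, let $y_j\theta=h(x_{ij})$ if $\tau_j=y_j$, and $y_j\theta=x_{ij}$ if
$\tau_j=h(y_j)$. Map all other variables of $B$ to $c$. By steps 2 and 3 this is
well defined, and $t_S\theta=F_S$ for all $S\in\I\cup\{\emptyset\}$.

Now let $\J,b'$ be as in the statement, and take a test for $(\J,b')$ with
solution $\varphi$. If $y$ is the variable at a cut, then $y\varphi$ is a tight
instance of $y\theta$. Each slot of hole $i$ is mapped by $\varphi$ to a term of
size $b_i'+1$, whatever the numbering. So $|y\theta\sigma|\le|y\varphi|$ for all
variables $y$ of $B$ and all $\sigma\in Z(b')$. By (M), $\theta\sigma$ is a
solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
\textbf{1) Sizes.}
Let $k=2d+1$. Define the frames $P_k=h(\square_k)$ and
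$P_i=p(h(\square_i),P_{i+1})$ for $i<k$, and let $P=P_1$. It has $4d+1$ function
symbols. Let $\A$ be the set of all $S\subseteq\{1,\dots,k\}$ with $k\in S$ and
$|S|=d+1$. So $|\A|=\binom{2d}{d}$.

Let $e$ be the least integer such that $N=\gamma d+\gamma_0+\rho e$ exceeds $n$.
Then $1\le e\le\gamma$ and $N-\rho\le n<N$. For $T\in\A$ define a budget by
\[
 b^T_k=K+e,\qquad b^T_i=K+\rho\ \text{ for } i\in T\setminus\{k\},\qquad
 b^T_i=K\ \text{ for } i\notin T .
\]
All entries are at most $K+\gamma$. Let $S\in\A$, let $U\supseteq S$, and let
$\sigma$ be tight for $b^T$. If $S=T$, then
\[
 |P^U_S\sigma|=4d+1+d\bigl(|r|+\rho(K+\rho)\bigr)+d\bigl(|l|+\lambda K\bigr)
 +|r|+\rho(K+e)=N .
\]
In general, each hole of $S\setminus T$ lowers this size by $\rho^2$, and each
hole of $T\setminus S$ raises it by $\lambda\rho$. So
\[
 |P^U_S\sigma|=N-\rho(\rho-\lambda)\,|S\setminus T| .
\]
Thus $P^U_S\sigma\in\M$ exactly if $S\ne T$. Also
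$|P^U_\emptyset\sigma|\le|P^U_S\sigma|$, because $K\ge|l|$ and $\rho>\lambda$.

\smallskip\noindent\textbf{2) A class for each family.}
Let $\emptyset\ne\I\subsetneq\A$, and let $Z$ be the union of the sets $Z(b^T)$
with $T\in\A\setminus\I$. We show that $\Pi$ covers $P[\I]$ on $Z$. By
Lemma~\ref{lem:uniform}, a class of $\Pi$ that covers a set of the form $F[\J]$
on $Z$ also realizes it on $Z$. So we can apply Lemma~\ref{lem:lift} repeatedly.

Fix $S\in\I$. For a subframe $F$ of $P$, let $S_F$ be the set of holes of $F$
that belong to $S$. All instances of $F[\{S_F\}]$ under $Z$ lie in $\M$, by
step~1. For $F=\square_i$ with $i\in S$, the set $\Pi$ covers $F[\{S_F\}]$ on
$Z$ by hypothesis. For $F=h(\square_i)$ with $i\notin S$, it does so by
Lemma~\ref{lem:lift}(1). Lemma~\ref{lem:lift}(3) extends this to $h(\square_i)$
with $i\in S$, and then to $P_{k-1},\dots,P_1$. So $\Pi$ covers $P[\{S\}]$ on
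$Z$.

Next, suppose that $\Pi$ covers $P[\J]$ and $P[\J']$ on $Z$. Let
$U=\bigcup(\J\cup\J')$ and $\eta=\{z_i\mapsto l\ang{\bar x_i}\mid i\in U\}$. If
$\sigma\in Z$, then $\eta\sigma\in Z$. So classes of $\Pi$ realize $P[\J]\eta$
and $P[\J']\eta$ on $Z$. Both sets contain $P^U_\emptyset$, and their union is
$P[\J\cup\J']$. By Lemma~\ref{lem:lift}(2), $\Pi$ covers this union on $Z$.
Adding the members of $\I$ one by one, we obtain a class $B_\I\in\Pi$ that
covers $P[\I]$ on $Z(b^T)$ for every $T\in\A\setminus\I$.

\smallskip\noindent\textbf{3) The classes are different.}
Let $S_1=\{1,\dots,d,k\}$ and $S_2=\{d+1,\dots,2d,k\}$, and let $S_3$ be a third
member of $\A$. There are $2^{|\A|-3}$ families $\I\subseteq\A$ that contain
$S_1$ and $S_2$ but not $S_3$. For each of them $\bigcup\I=\{1,\dots,k\}$.

Suppose that $B_\I=B_\J=B$ for two such families, and that
$S\in\I\setminus\J$. Apply Lemma~\ref{lem:uniform} to $B$, $\I$ and $b^{S_3}$.
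It gives $\theta$ and $t\in B$ with $t\theta=P^U_S$, where $U=\{1,\dots,k\}$.
Since $S\notin\J$, the class $B$ covers $P[\J]$ on $Z(b^S)$. So $\theta\sigma$
is a solution of $B$ for a tight $\sigma\in Z(b^S)$. But $|t\theta\sigma|=N>n$,
which contradicts (S2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Take an unbalanced equation of $E$. It has finitely many generalizations up to
renaming, so it is an instance of a most general consequence $s\approx t$. This
consequence is regular and contains neither $h$ nor $p$. It is unbalanced,
because instances of balanced equations are balanced. If $\#(s)\ne\#(t)$, it is
duplicating in one of its directions.

Otherwise, choose $x$ with $\#(x,s)\ne\#(x,t)$. Let $\hat s\approx\hat t$ be a
copy of $s\approx t$ with fresh variables, and put
\[
 L=s\{x\mapsto p(\hat s,x)\},\qquad R=t\{x\mapsto p(\hat t,x)\}.
\]
Then $L\approx R$ is an $h$-free regular consequence, and
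$\#(L)-\#(R)=\#(s)\cdot(\#(x,s)-\#(x,t))\ne0$. It remains to show that it is
most general.

Let $L'=_ER'$, $L'\psi=L$ and $R'\psi=R$. The consequence
$\pi_p(L')\approx\pi_p(R')$ generalizes $s\approx t$: map each abstraction
variable to $x$, and each other variable $y$ to $y\psi$ with its maximal
subterms starting with $p$ replaced by $x$. So it is a renaming of $s\approx t$.
The variable at the positions of $x$ must be an abstraction variable, since
$\psi$ cannot map one variable to both $p(\hat s,x)$ and $p(\hat t,x)$.

Hence these positions hold terms $p(s',y)$ in $L'$ and $p(t',y')$ in $R'$, and
corresponding arguments of all these terms are $E$-equal. The second arguments
have the instance $x$, so they are all the same variable. Each equation
$s'\approx t'$ is a consequence that generalizes $\hat s\approx\hat t$, so it is
a renaming of it. By regularity, either side determines the renaming. So the
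renaming is the same at all positions. Thus $L'\approx R'$ is also an instance
of $L\approx R$, and hence a renaming of it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:derived}]
The \emph{$h$-depth} of a term is the largest number of symbols $h$ on a path
from the root. Since $E$ is regular and $h$-free, $E$-equal terms have the same
$h$-depth and the same variables. In particular, classes of $\Pi$ have no free
variables.

We first claim that if $s,s'$ are $h$-free terms over $x_1,\dots,x_m$ and
$B\in\Pi$ covers $\{s\ang{\bar x},s'\ang{\bar x}\}$ on $Z^*$, then $B$ realizes
this set on $Z^*$. The substitution that maps all $x_j$ to $c$ shows that one
term of $B$, and hence every term, has $h$-depth at most $1$. Let
$x_j\sigma^*=h(w_j)$, where the $w_j$ are distinct values of size $K+\gamma-1$.
There are $t,t'\in B$ and a solution $\varphi$ with
$t\varphi=s\ang{\bar x}\sigma^*$ and $t'\varphi=s'\ang{\bar x}\sigma^*$.

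By the bound on the $h$-depth, $t$ has a variable at or above each position of
an $x_j$ in $s\ang{\bar x}$, and likewise for $t'$. For a variable $y$ of $t$ or
$t'$, let $y\theta$ be $y\varphi$ with each subterm $h(w_j)$ replaced by $x_j$.
Map all other variables of $B$ to $c$. Then $t\theta=s\ang{\bar x}$ and
$t'\theta=s'\ang{\bar x}$. Moreover $|y\theta\sigma|\le|y\varphi|$ for all $y$
and all $\sigma\in Z^*$, so the claim follows from (M).

Now fix a sequence $l=s_0,s_1,\dots,s_q=r$ of rewrite steps with $E$, in either
direction. All $s_i$ are $h$-free terms over $x_1,\dots,x_m$. Let $n$ be so
large that $s_i\ang{\bar x}\sigma\in\M$ for all $i$ and all $\sigma\in Z^*$.
Call a pair $(s,s')$ \emph{good} if $\Pi$ covers
$\{s\ang{\bar x},s'\ang{\bar x}\}$ on $Z^*$. By Lemma~\ref{lem:lift}(1), the
instance of an equation used in a step is good. So is $(s,s)$ for each subterm
$s$ of an $s_i$, since $s\ang{\bar x}$ is not a variable. By the claim and
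Lemma~\ref{lem:lift}(3), applied from the rewrite position up to the root, each
$(s_i,s_{i+1})$ is good. By the claim and Lemma~\ref{lem:lift}(2), each
$(s_0,s_i)$ is good, by induction on $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $n$, the hypothesis of Lemma~\ref{lem:count} holds for a fixed
duplicating equation. In case (a) this follows from Lemmas~\ref{lem:exist}
and~\ref{lem:derived}, and in case (b) from Lemma~\ref{lem:lift}(1). Now use
$\binom{2d}{d}\ge2^d$ and $d=n/\gamma-O(1)$. Final states are saturated by
Lemma~\ref{lem:final}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $s\in A$ and $t\in B$ have the same trace, where $A\ne B$. If the trace is
empty, then $B$ subsumes $A$, which is impossible in a final state. Otherwise
$\mu=\mgu(s,t)$ exists. We show that $C=(\norm(A)\cup\norm(B))\mu$ subsumes $A$.

Let $\varphi$ be a solution of $A$. As the traces agree, we can fix a solution
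$\psi$ of $\norm(B)$ with $t\psi=s\varphi$. Let $s'\varphi'\in A[\varphi]$,
where $s'\in A$ and the solution $\varphi'$ agrees with $\varphi$ on the
separating variables. Let $\chi$ combine $\psi$ with the solution of $\norm(A)$
that (N) builds from $\varphi$ and $\varphi'$. Then $\chi$ unifies $s$ and $t$,
so $\mu\chi=\chi$. Hence $\chi$ is a solution of $C$, and it maps the term
$s'\nu\mu$ of $C$ to $s'\varphi'$.

For different elements of $A[\varphi]$, the solutions $\chi$ differ only on the
copies $y\nu$. These do not occur in $s\mu$, so they are not separating in $C$.
Thus $A[\varphi]$ lies in one ground class of $C$, and $C$ subsumes $A$. By
symmetry $C$ subsumes $B$. By (S3), some class of the state subsumes both $A$
and $B$. It differs from one of them, so Subsumption applies, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose one term $t$ in each class. By Lemma~\ref{lem:trace} it suffices to count
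the possible traces. This proves (1). For (2) and (3) we count the non-empty
traces, so $|t|\le n$. Up to renaming there are at most $(|\Sigma|+n)^{n+1}$
such terms, and at most $(|\Sigma|+1)^{n+1}$ of them are linear.

In (2) and (3) the set $E$ is regular, so classes have no free variables and
$\norm(A)=A$. We use the following invariant: for each atom $u\in\M$ of a class,
$u$ is a subterm of a term $v$ that is $E$-equal to the terms of the class. It
holds initially. For an atom inherited in Merge, or from $A$ or $B$ in
Deduction, replace $v$ by $v\mu$. For an atom inherited from $D_i$, replace $v$
by $f(s_1',\dots,s_{i-1}',v,s_{i+1}',\dots)\mu$.

If $E$ is size-preserving, then $|u\varphi|\le|v\varphi|=|t\varphi|$ for all
ground $\varphi$. So the constraint is equivalent to $t\in\M$, and $t$
determines its trace.

Let $E$ be shallow and balanced. Associate with each term the multiset of its
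variable occurrences, and let $V(t)$ be the set of the multisets of all subterms
of $t$. For $l\approx r\in E$, the subterms of $l\sigma$ are $l\sigma$ itself
and the subterms of $x\sigma$ for $x\in\vars(l)$, and likewise for $r\sigma$.
The terms $l\sigma$ and $r\sigma$ have the same multiset. Hence a rewrite step
does not change $V$, and by the invariant the multiset of each atom lies in
$V(t)$. An atom $u\in\M$ states that $a+\sum_x\#(x,u)\,|x\varphi|\le n$, where
$a$ counts the function symbols in $u$, and $a\le n$ since there is a solution.
For each of the at most $n$ multisets only the largest $a$ matters. So $t$ has
at most $(n+2)^n$ possible traces. This proves (2).

For (3) it remains to show that all terms of all classes are linear. Since $E$
is balanced, it suffices to find one linear term in each conclusion. The most
general common instance of two linear terms without shared variables is linear.
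This settles Merge. For Deduction, compute $\mu$ in two stages and start with
$\mu_1=\mgu(f(\bar s'),f(\bar s))$. Then $f(\bar s')\mu_1$ is linear, and so is
the $E$-equal term $f(\bar t')\mu_1$. The latter shares no variable with
$f(\bar t)$, so unifying these two gives a linear term again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
A balanced equation with equally many function symbols on both sides is
size-preserving. So the balanced case follows from Lemma~\ref{lem:exp} and
Theorem~\ref{thm:upper}(2). The other case follows from
Theorem~\ref{thm:lower}(a) and Theorem~\ref{thm:upper}(1).
\end{proof}

\end{document}
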